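# Pseudocount Paths of Robust Log-Contrast Regression for Compositional Microbiome Data with Zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

Microbiome count tables contain many zeros, which are replaced by a pseudocount before a log-contrast model is fitted. A common safeguard is to refit at a few pseudocounts and compare the coefficient signs and the selected taxa. In this paper, we ask what the constrained Huber–Lasso estimator can do between those pseudocounts, and find that signs and selection behave very differently. For normalized responses and bounded log-ratios, the number of sign reversals at penalty level $\lambda$ is $O(\lambda^{-2})$, whatever the size or conditioning of the table, and this order is attained. In contrast, a taxon can enter and leave the model exponentially many times, and deciding whether it is selected at every pseudocount in $[0.1,1]$ is coNP-hard. This holds for tables with a single zero, and also for tables whose positive counts and responses may all be perturbed by ten percent. Finally, a small random perturbation of the positive counts and the replaced zeros together makes the expected number of changes polynomial, and makes a polynomial grid of pseudocounts reliable.

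## 1 Introduction

Sequencing experiments describe a microbial community through read counts that carry only relative information. The log-contrast model of Aitchison and Bacon-Shone (1984) respects this feature by regressing a response on log abundances, with coefficients that sum to zero. It has been extended to variable selection (Lin et al., 2014), to subcompositions (Shi et al., 2016), and to outlying responses (Mishra and Müller, 2022; Hua et al., 2026).

In practice, many counts are zero and have no logarithm. They are usually replaced by a pseudocount such as $0.5$. Shi et al. (2022) justify a related correction for deep sequencing, and Tang et al. (2026) compare methods of handling zeros. Since the choice remains somewhat arbitrary, it is natural to check whether the conclusions depend on it.

Hua et al. (2026) carry out such a check for their Huber–Lasso method, H-RegAd. At pseudocounts $0.1$, $0.5$ and $1$, it selects $18$, $16$ and $13$ taxa on an HIV dataset, while the signs of the commonly selected taxa agree completely. This contrast suggests a question that appears not to have been studied. *How often can the signs and the selected set change as the pseudocount varies, and can finitely many refits certify that they do not?*

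In this paper, we answer the question in three parts. First, the clipped residuals travel a bounded distance for every table, and this determines the worst-case order of the number of sign reversals (Theorems 1 and 2). Second, the selection of one taxon can follow an arbitrary Boolean circuit whose inputs are read from the pseudocount (Theorem 3). Perturbing only the positive counts, or only the replaced zeros, does not prevent this. Third, perturbing both does prevent it (Theorem 4).

The paper proceeds in five further sections. Section 2 sets up the pseudocount path and reviews related work. Section 3 treats sign reversals. Sections 4 and 5 give the worst-case and smoothed analyses of selection, and Section 6 concludes.

## 2 Log-Contrast Regression with a Varying Pseudocount

### 2.1 Zero Replacement and the Robust Estimator

Let $W$ be an $n\times p$ count table and $y\in\mathbb R^n$ a response. The taxa are partitioned into subcompositions of size at least two. We call $\beta$ *feasible*, and write $C^\top\beta=0$, if it sums to zero within each subcomposition.

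Replace every zero by $c=e^t$, where $t\in I=[-\ell,0]$. The range $c\in[0.1,1]$ corresponds to $\ell=\log 10$. Row normalization does not affect a feasible linear predictor, so we may take the design to be
$$
Z(t)=L+tD,\qquad L_{ij}=\log\max(W_{ij},1),\qquad D_{ij}=\mathbf 1\{W_{ij}=0\}.
$$
The estimator of Hua et al. (2026) solves
$$
\min_{\beta}\ \frac1n\sum_{i=1}^n h_\tau\big(y_i-(Z(t)\beta)_i\big)+\lambda\|\beta\|_1,
\qquad\text{s.t.}\quad C^\top\beta=0. \tag{1}
$$
Here $h_\tau$ is the Huber loss, whose derivative $\psi_\tau$ clips its argument to $[-\tau,\tau]$. The parameters $\lambda>0$ and $\tau\in(0,\infty]$ are held fixed. Taking $\tau=\infty$ gives the estimators of Lin et al. (2014) and Shi et al. (2016).

**Definition 1.** A taxon is *selected* in a fit if its coefficient is nonzero. Two fits show a *sign reversal* if some taxon has a positive coefficient in one and a negative coefficient in the other.

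### 2.2 Earlier Work on Solution Paths

The closest results concern paths in $\lambda$. Mairal and Yu (2012) show that the Lasso path can have $(3^p+1)/2$ linear pieces, and Gärtner et al. (2012) obtain exponential paths for support vector machines. Disser and Skutella (2019) turn long parametric paths into NP-hardness results. In the smoothed framework of Spielman and Teng (2004), Li and Singer (2018) bound the complexity of the Lasso path polynomially under Gaussian perturbation of the design. For changes in the design itself, Bastounis et al. (2023) study a condition number for the Lasso support, and Smulansky et al. (2026) study stability of the solution map.

If $W$ contains only zeros and ones, then $Z(t)=tD$, and the pseudocount path is a rescaled path in $\lambda$. In general, however, the columns rotate as $t$ varies and the path is not piecewise linear. Our upper bounds handle this motion without any eigenvalue condition. Our exponential example uses repeated folding, an idea that goes back to Klee and Minty (1972). Its new features are bounded data, coefficient changes of constant size, and tolerance of constant relative noise.

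### 2.3 Preliminaries on Optimality Conditions

On $\mathbb R^n$, write $\langle a,b\rangle=n^{-1}a^\top b$ and $\|a\|=\langle a,a\rangle^{1/2}$. Let $z_j(t)$ be the $j$-th column of $Z(t)$, and let $\Psi_\tau$ apply $\psi_\tau$ coordinatewise. For feasible $\beta$, define the clipped residual and the scores by
$$
\theta=\Psi_\tau(y-Z(t)\beta),\qquad S_j=\langle z_j(t),\theta\rangle .
$$
By the KKT conditions, $\beta$ solves (1) if and only if each subcomposition has a number $w$ such that its taxa satisfy
$$
|S_j-w|\le\lambda,\qquad S_j-w=\lambda\operatorname{sign}(\beta_j)\ \text{ whenever }\beta_j\ne0. \tag{2}
$$
In particular,
$$
\langle\theta,Z(t)\gamma\rangle\le\lambda\|\gamma\|_1\ \text{ for all feasible }\gamma,\qquad\text{with equality at }\gamma=\beta. \tag{3}
$$

**Assumption 1.** We have $\|y\|\le1$. Moreover, $\|z_j(t)-z_k(t)\|\le R$ for all $t\in I$ and all $j,k$ in a common subcomposition.

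The first condition is obtained by rescaling $(y,\lambda,\tau)$. The second always holds with $R=\ell+\max_{i,j}L_{ij}$. The next lemma and Theorem 1 are valid for any real matrix $L$ and any partition of the taxa.

**Lemma 1.** *Let $\beta,\beta'$ solve (1) at $t$ and $t'=t+h$, with clipped residuals $\theta,\theta'$. Then*
$$
\|\theta'-\theta\|^2\le h\big(\langle\theta,D\beta'\rangle-\langle\theta',D\beta\rangle\big). \tag{4}
$$
*In particular, all solutions at $t$ have the same clipped residual $\theta(t)$. If $\|y\|\le1$, then*
$$
\|\theta\|\le1,\qquad \|\beta\|_1\le\frac1{4\lambda},\qquad \|D\beta\|\le\frac1{8\lambda},\qquad \|\theta'-\theta\|^2\le\frac{|h|}{4\lambda}. \tag{5}
$$

*Proof.* Since $\psi_\tau$ is nondecreasing and $1$-Lipschitz,
$$
\|\theta'-\theta\|^2\le\langle\theta'-\theta,\ Z(t)\beta-Z(t')\beta'\rangle .
$$
By (3), we have $\langle\theta,Z(t)\beta\rangle=\lambda\|\beta\|_1$ and $\langle\theta',Z(t')\beta'\rangle=\lambda\|\beta'\|_1$, while
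$$
\langle\theta',Z(t)\beta\rangle\le\lambda\|\beta\|_1-h\langle\theta',D\beta\rangle,\qquad
\langle\theta,Z(t')\beta'\rangle\le\lambda\|\beta'\|_1+h\langle\theta,D\beta'\rangle .
$$
Combining these gives (4), and $h=0$ gives uniqueness.

Next, $\psi_\tau(r)^2\le r\psi_\tau(r)$ implies
$$
\lambda\|\beta\|_1=\langle\theta,y\rangle-\langle\theta,y-Z(t)\beta\rangle\le\|\theta\|-\|\theta\|^2 .
$$
This proves the first two bounds in (5). Since $\beta$ sums to zero, $|(D\beta)_i|\le\|\beta\|_1/2$, which proves the third. The fourth follows from (4). ∎

## 3 Non-asymptotic Analysis of Sign Reversals

### 3.1 An Upper Bound for Every Table

The last bound in (5) gives only Hölder continuity, which does not control the length of a path. However, the right side of (4), divided by $h$, telescopes up to a term that can be absorbed.

**Theorem 1.** *Suppose Assumption 1 holds. Let $t_0<\dots<t_M$ lie in $I$, and let $\beta^i$ be any solution at $t_i$. Put $\theta^i=\theta(t_i)$, $b=\max_i\|D\beta^i\|$ and $\rho=\max_i\|\theta^i\|$. Then*
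$$
V:=\sum_{i=1}^M\|\theta^i-\theta^{i-1}\|\le b\ell+\sqrt{b^2\ell^2+2\rho b\ell}\le 1+\frac{\ell}{4\lambda}. \tag{6}
$$
*The number of indices $i$ for which $\beta^{i-1}$ and $\beta^i$ show a sign reversal is at most*
$$
\frac{RV+\rho\ell}{2\lambda}\le\frac{R\ell}{8\lambda^2}+\frac{R+\ell}{2\lambda}. \tag{7}
$$

*Proof.* Write $\Delta_i=\theta^i-\theta^{i-1}$ and $h_i=t_i-t_{i-1}$. Inequality (4) can be rearranged as
$$
\frac{\|\Delta_i\|^2}{h_i}\le\langle\theta^i,D\beta^i\rangle-\langle\theta^{i-1},D\beta^{i-1}\rangle-\langle\Delta_i,\ D\beta^i+D\beta^{i-1}\rangle .
$$
Summing over $i$ and applying the Cauchy–Schwarz inequality, we obtain
$$
\frac{V^2}{\ell}\le\sum_i\frac{\|\Delta_i\|^2}{h_i}\le2\rho b+2bV .
$$
Solving for $V$ gives the first bound in (6). That bound is at most $2b\ell+\rho$, so (5) gives the second.

Now suppose that $\beta_j>0$ at $t$ and $\beta'_j<0$ at $t'$. Some $k$ in the same subcomposition has $\beta_k<0$. By (2), $S_j-S_k=2\lambda$ at $t$, whereas $S_j-S_k\le0$ at $t'$. Therefore
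$$
2\lambda\le R\|\theta(t)-\theta(t')\|+\rho|t-t'| .
$$
Summing over the pairs that show a reversal proves (7). ∎

**Remark 1.** The bounds involve none of $n$, $p$, $M$ and $\tau$, and the reversing taxon may differ from pair to pair. Thus, on any grid, all but a bounded number of neighboring fits agree in the sign of every commonly selected taxon. This is true even when the response is pure noise.

### 3.2 A Matching Lower Bound

We combine two mechanisms. The first makes one coordinate of the residual sweep a fixed interval about $\lambda^{-1}$ times. The second converts each sweep into about $\lambda^{-1}$ reversals.

**Theorem 2.** *There is an absolute constant $a_0>0$ with the following property. Let $\ell=\log10$ and let $\lambda$ be sufficiently small. There are a count table with $n,p=O(\lambda^{-1})$, a partition into pairs, and a response, satisfying Assumption 1 with $R=2$, for which one taxon reverses its sign at least $a_0\lambda^{-2}$ times. This holds for every $\tau>\sqrt n$ and every choice of solutions.*

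*Proof.* Put $\delta=2\lambda$. A pair of taxa has coefficients $(\gamma,-\gamma)$ and enters through its log-ratio column $a$. By (5), $|\theta_i|\le\sqrt n<\tau$, so no residual is clipped. Hence (2) becomes
$$
y-\theta=\sum_a\gamma_a a,\qquad |\langle a,\theta\rangle|\le\delta,\qquad \langle a,\theta\rangle=\delta\operatorname{sign}(\gamma_a)\ \text{ if }\gamma_a\ne0. \tag{8}
$$
Thus $\theta$ is the projection of $y$ onto $\mathcal K_t=\{\vartheta:|\langle a,\vartheta\rangle|\le\delta\text{ for all }a\}$.

The counts $(0,1)$ and $(1,0)$ produce entries $t$ and $-t$ of $a$. For now we also allow arbitrary real constants as entries, and round them at the end.

*Construction.* Let $r=\lfloor1/(200\delta)\rfloor$. Using Hadamard matrices, choose $n=O(r)$ and orthonormal vectors
$$
U_1,\dots,U_r,\qquad V_1,\dots,V_r,\ E_0,\ E_1,\ E_2 .
$$
The $U_j$ have entries $\pm\sqrt2$ on the first half of the samples and vanish on the second half. The other vectors do the opposite.

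Put $x=t/\sqrt2$, whose range contains $[-1,0]$, and put $x_j=-200\delta j$. Let $\varphi_1,\varphi_2,\dots$ run through $[\arccos0.45,\ \arccos0.25]$ in steps of $30\delta$, so that $0.89<\sin\varphi_i<0.97$. Take $y=\frac34E_0+\frac14E_1$ and the columns
$$
A_j=V_j-U_j,\qquad B_j=xU_j-x_jV_j-8\delta E_0,\qquad T=E_2,
$$
$$
P_i=\delta\big(\cos\varphi_i\,E_0+8\sin\varphi_i\,E_1-(-1)^i\,100\delta\,E_2\big).
$$
Every entry is constant or $\pm t$, and every column has norm less than $2$. Write $\eta_m=\langle E_m,\theta\rangle$. These coordinates are continuous in $t$ by (5).

*Sweeps.* At $x=x_j$, we have $8\delta E_0=-B_j-x_jA_j$. Hence (8) gives $\eta_0\le1/4$.

When $x$ is midway between consecutive $x_j$, consider
$$
\vartheta=\frac34\Big(E_0+\sum_j\frac{8\delta}{x-x_j}(U_j+V_j)\Big).
$$
This vector is orthogonal to $T$ and to all $A_j$ and $B_j$, and it lies in $\mathcal K_t$. Since $\sum_{j\in\mathbb Z}(j+\frac12)^{-2}=\pi^2$,
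$$
\|y-\theta\|^2\le\|y-\vartheta\|^2\le\frac1{16}+\frac9{16}\cdot\frac{2\pi^2}{625}<0.09 .
$$
Thus $\eta_0>0.45$ there. It follows that $\eta_0$ crosses $[0.25,0.45]$ on $r-1$ disjoint intervals.

*Reversals within a sweep.* Fix $t$ with $\eta_0=\cos\varphi_i$. The constraint for $T$ gives $|\eta_2|\le\delta$. The $E_1$ coordinate of (8) reads
$$
\tfrac14-\eta_1=8\delta\sum_l\gamma_{P_l}\sin\varphi_l. \tag{9}
$$
If $\eta_1<0$, then no $P_l$ has $\langle P_l,\theta\rangle=\delta$. All $\gamma_{P_l}$ are then nonpositive, contradicting (9). So $\eta_1\ge0$, and consequently $\langle P_l,\theta\rangle>-\delta$ for all $l$.

The constraint for $P_i$ gives $8\eta_1\le\sin\varphi_i+113\delta^2\le1$. For $l\ne i$, it follows that
$$
\langle P_l,\theta\rangle/\delta\le\cos(\varphi_l-\varphi_i)+213\delta^2\le\cos(30\delta)+213\delta^2<1 .
$$
Hence $\gamma_{P_l}=0$ for $l\ne i$, and (9) yields $\delta\gamma_{P_i}\ge1/64$. The $E_2$ coordinate of (8) now gives
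$$
(-1)^i\gamma_T=100\delta^2\gamma_{P_i}-(-1)^i\eta_2\ge\frac{100}{64}\delta-\delta>\frac\delta2 .
$$
Within each sweep, the first hitting times of the successive levels $\cos\varphi_i$ therefore carry alternating signs. There are of order $\delta^{-1}$ levels and of order $\delta^{-1}$ sweeps.

*Rounding.* Logarithms of ratios of positive integers are dense in $\mathbb R$, so counts approximate the constant entries arbitrarily well. Solutions are uniformly bounded by (5), and their limits solve the unrounded problem. The strict signs at the finitely many chosen values of $t$ thus survive a sufficiently fine approximation. ∎

## 4 Worst-Case Analysis of Variable Selection

A sign reversal forces a score difference to move by $2\lambda$. Entering or leaving the model requires no minimum movement, and we now exploit this. Throughout the section, the constraint is $\mathbf 1_p^\top\beta=0$, and
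$$
c\in[0.1,1],\qquad 0<\lambda\le\frac1{4n},\qquad \tau\ge0.1 .
$$

### 4.1 Count Tables Built from Gates

**Definition 2.** A *network* is an ordered set of $N$ nodes, each a *source* or a *gate*. A gate has one or two *branches*, and each branch reads one or two earlier nodes. Each node is read by at most two gates, and a gate with two branches reads no source.

The table of a network has one sample for each node, and is filled as follows.

- Each source has a taxon with count $10^6$ in its own sample.
- Each branch has a taxon with count $10^6$ in the sample of its gate, and count $10$ in each sample that it reads. One *input gate* will have exceptional counts in source samples, specified later.
- We add $12N$ idle sources, which no gate reads.
- We add $6N$ *balancing samples*, each with two taxa of its own, having counts $10$ and $10^6$.

All remaining counts equal a background value, which is $1$ in **version A** and $0$ in **version B**. The response is $-1$ on sources and $+1$ elsewhere.

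An *admissible perturbation* multiplies each response by its own factor in $[0.9,1.1]$. In version A it does the same to each replaced zero. In version B it does the same to each positive count. The factors do not depend on $c$.

After zero replacement and perturbation, let $a_{ij}$ be the base-ten logarithm of entry $(i,j)$ divided by the background entry. Background cells then have $a_{ij}=0$. Put $u=\log_{10}(1/c)\in[0,1]$. The counts $10$ and $10^6$ give $a_{ij}=1$ and $6$ in version A. In version B they give $1+u$ and $6+u$, up to errors of at most $0.05$.

For a branch $j$ of a gate $v$ that reads node $i$, define the weight $\alpha_{ij}=a_{ij}/a_{vj}$. In both versions, the weights are continuous in $c$ and satisfy
$$
1/7\le\alpha_{ij}\le0.3. \tag{10}
$$
The exceptional weights need only satisfy $|\alpha_{ij}|\le0.3$.

**Lemma 2.** *Let $\kappa=2n\lambda/\log10$. Under any admissible perturbation, the clipped residual is zero on balancing samples, and*
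$$
\theta_v=-\frac{\kappa}{a_{vj}}\ \text{ for a source }v\text{ with taxon }j,\qquad
\theta_v=-\max_{j\text{ a branch of }v}\ \sum_{i\text{ read by }j}\alpha_{ij}\theta_i\ \text{ for a gate }v. \tag{11}
$$
*In every solution, a branch that does not attain the maximum has coefficient zero. A branch that alone attains it has coefficient at least $1/110$.*

*Proof.* Put $A=(a_{ij})$, with columns $a_j$, and put $\gamma=\beta\log10$. Then $Z\beta=A\gamma$ for feasible $\beta$. Define $\theta$ as in the statement. Sources satisfy $|\theta_v|\le\kappa/5.95<0.05$, and by induction gates satisfy $|\theta_v|\le0.6\kappa/5.95$.

The quantity $a_j^\top\theta$ equals $-\kappa$ for source taxa. It equals $0$ for balancing taxa and for maximizing branches. Any other branch belongs to a gate that reads only gates, so
$$
0>a_j^\top\theta=a_{vj}\Big(\theta_v+\sum_i\alpha_{ij}\theta_i\Big)\ge-7.05\cdot\frac{0.72\,\kappa}{5.95}>-\kappa .
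$$
The scores $S_j$ equal $(\log10)\,a_j^\top\theta/n$ plus a common term, so their range is exactly $2\lambda$. By (2), it suffices to solve $A\gamma=y-\theta$ and $\mathbf 1_p^\top\gamma=0$ with $\gamma$ nonpositive on source taxa, nonnegative on maximizing branches and balancing taxa, and zero elsewhere.

For a gate $v$, let $m_v=\sum_j a_{vj}\gamma_j$, summed over its branches. Its row equation is
$$
m_v=y_v-\theta_v-\sum_{j\text{ reading }v}a_{vj}\gamma_j. \tag{12}
$$
Process the gates in reverse order, placing $m_v$ on a maximizing branch. If $0\le m_{v'}\le1.15$ for all later gates $v'$, then the sum in (12) lies between $0$ and $2\cdot0.3\cdot1.15=0.69$. Hence
$$
0.16\le m_v\le1.15. \tag{13}
$$
For a source $v$ with taxon $j$, the corresponding sum has absolute value at most $0.69$. Its row equation gives $a_{vj}\gamma_j\in[-1.79,-0.16]$. The coefficients belonging to the $N$ network nodes thus have the required signs, and their sum has absolute value at most $0.31N$.

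Each idle source has a coefficient in $[-0.185,-0.12]$. The zero-sum constraint therefore requires the balancing coefficients to have a prescribed total in $[1.13N,2.53N]$. In one balancing sample, the nonnegative solutions of the row equation attain every coefficient sum in
$$
[1.1/5.95,\ 0.9/2.05]\supset[0.185,0.439].
$$
The $6N$ samples together attain every total in $[1.11N,2.63N]$, which suffices. This proves (11).

By Lemma 1, every solution has this same $\theta$. Since $|\theta_i|<\tau$, every solution satisfies $A\gamma=y-\theta$. By (2), it also obeys the sign restrictions above. The induction leading to (13) therefore applies to it. Finally, $0.16/(7.05\log10)>1/110$. ∎

### 4.2 Exponential Instability and Hardness of Certification

**Theorem 3.** *Let $F$ be a Boolean circuit with $k$ inputs and $q$ gates of fan-in at most two. One can construct in polynomial time a response in $\{-1,1\}^n$, a taxon $j^*$, and a table with $n,p=O(k+q)$, of either of the following kinds.*

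- *Version A has counts in $\{0,1,3,10,10^6\}$ and exactly one zero.*
- *Version B has counts in $\{0,1,10,10^6\}$.*

*Under every admissible perturbation, there is a map $\omega:[0.1,1]\to\{0,1\}^k$, and for each $w\in\{0,1\}^k$ a nondegenerate interval $J_w$ on which $\omega=w$, such that every solution satisfies*
$$
\beta_{j^*}\ge\frac1{110}\ \text{ if }F(\omega(c))=0,\qquad\qquad \beta_{j^*}=0\ \text{ if }c\in J_w\text{ and }F(w)=1 .
$$
*For the unperturbed tables, $\omega$ does not depend on $F$.*

*Proof.* We identify each node with its value in (11). A gate with one branch reading one node is called a NOT gate. It multiplies that node by a number in $[-0.3,-1/7]$.

*Step 1: the input gate.* We construct a one-branch gate $x_1$ that has opposite signs at $u=0$ and $u=1$. At both points it will satisfy $|x_1|\ge|s|/100$, where $s$ is a source.

In version A, the gate reads two sources, with exceptional counts $0$ and $3$. Both sources have the same value $s<0$, so
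$$
x_1=|s|\,(\log_{10}3-u+\varepsilon)/6,\qquad|\varepsilon|\le0.05 .
$$
This has the required property.

In version B, the gate reads a source $s$ with exceptional count $1$, and its negation $-\alpha s$ with the ordinary count $10$. Let $a'$ and $a''$ be these two entries of $A$, and let $a'''\le7.05$ be the gate's own entry. Then $x_1=|s|(a'-\alpha a'')/a'''$, and
$$
a'-\alpha a''\le0.05-\frac{0.95^2}{6.05}<-0.09\ \text{ at }u=0,\qquad
a'-\alpha a''\ge0.95-\frac{2.05^2}{6.95}>0.3\ \text{ at }u=1 .
$$
This also has the required property. In both versions, the exceptional weights have absolute value below $0.3$.

*Step 2: folding.* Obtain $o_1<0$ from a new source by eight NOT gates. Obtain $o_{i+1}<0$ from $o_i$ by six NOT gates, so that $|o_{i+1}|\le|o_i|/375$. Let $\bar x_i$ be a NOT gate reading $x_i$. For $i<k$, let $x_{i+1}$ have two branches, reading $(x_i,o_i)$ and $(\bar x_i,o_i)$.

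Put $\zeta_i=x_i/|o_i|$. By (11),
$$
\frac{x_{i+1}}{|o_i|}=\min\{\alpha_1-\alpha_2\zeta_i,\ \alpha_3+\alpha_4\alpha_5\zeta_i\},
$$
where all five weights satisfy (10). Since $1/7-0.3/4>1/15$ and $0.3-25/49<-1/15$, we obtain
$$
|\zeta_i|\le\tfrac14\ \Longrightarrow\ \zeta_{i+1}\ge25,\qquad\qquad
|\zeta_i|\ge25\ \Longrightarrow\ \zeta_{i+1}\le-25. \tag{14}
$$

Call a closed interval *$i$-full* if $\zeta_i\ge25$ at one endpoint and $\zeta_i\le-25$ at the other. Source values differ by a factor of at most $1.2$, so $|o_1|\le1.2\cdot0.3^8|s|$. By Step 1, the interval $[0.1,1]$ is $1$-full.

In an $i$-full interval, move inward from each endpoint until $|\zeta_i|$ first equals $1/4$. This gives two disjoint intervals, with $\zeta_i\ge1/4$ on one and $\zeta_i\le-1/4$ on the other. If $i<k$, both are $(i+1)$-full by (14).

Define $\omega_i(c)=\mathbf 1\{x_i>0\}$. After $k$ subdivisions, each $w\in\{0,1\}^k$ has an interval $J_w$ on which
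$$
\omega=w\qquad\text{and}\qquad\min_i|x_i|\ge|o_k|/4 .
$$
The rest of the network affects the $x_i$ only through the common positive factor $\kappa$, so it does not affect $\omega$.

*Step 3: evaluating the circuit.* A gate with two branches, each reading one node, has value $-\max(\alpha x,\alpha'x')$. On signs it computes NOR, whatever its positive weights are.

Rewrite $F$ with $O(k+q)$ NOT and NOR gates on the negated inputs $\bar x_i$. By copying values through binary trees of double negations, we arrange that the circuit reads each $\bar x_i$ at most once and each of its own gates at most twice. Let $f$ be its output. Let $q_1$ be its number of gates, counting the $\bar x_i$.

By induction, every positive circuit node is true under the assignment $\omega(c)$, and every negative one is false. Hence $F(\omega(c))=0$ implies $f\le0$. On $J_w$, every circuit node has absolute value at least $7^{-q_1}|o_k|/4$. So if $F(w)=1$, then $f\ge7^{-q_1}|o_k|/4$ on $J_w$.

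*Step 4: reading the output.* Obtain a node $e$ from $o_k$ by $2q_1+5$ NOT gates. Then $e>0$ and $0.3e<7^{-q_1}|o_k|/28$. Add a final gate with one branch reading $f$ and one reading $e$, and let $j^*$ be the latter branch.

If $f\le0$, then $j^*$ alone attains the maximum. If $c\in J_w$ and $F(w)=1$, then $f/7>0.3e$, so $j^*$ does not attain it. The network satisfies Definition 2 and has $O(k+q)$ nodes, so Lemma 2 completes the proof. ∎

**Corollary 1.** *The following statements hold in each version.*

1. *There are tables with $n,p=O(k)$ on which one coefficient alternates at least $2^{k-1}$ times between zero and values of at least $1/110$, under every admissible perturbation.*
2. *For any fixed set of $M\ge2$ pseudocounts in $[0.1,1]$, there is a table with $n,p=O(\log M)$ on which some taxon is selected at all of them, but is unselected on an interval.*
3. *Deciding whether a given taxon is selected for all $c\in[0.1,1]$ is coNP-hard.*

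*Proof.* For the first statement, take $F(w)=w_k$. Each of the $2^{k-1}$ disjoint $k$-full intervals contains both outcomes. For the second, take the least $k$ with $2^k>M$, and let $F$ be the indicator of a word that $\omega$ does not take on the given set. For the third, take $\lambda=1/(4n)$ and $\tau=1$. Then $j^*$ is selected throughout if and only if $F$ is unsatisfiable. ∎

**Remark 2.** Version B tolerates noise because all zeros receive the same pseudocount. The zero-sum constraint cancels this common background exactly. Noise in the positive counts then changes only the weights in (11), and cannot add an error to the very small values that the gates compare.

## 5 Smoothed Analysis of Variable Selection

We now multiply every entry of the zero-replaced table by an independent log-normal factor, drawn once for all pseudocounts. The design becomes
$$
Z^\sigma(t)=L+tD+\sigma\Xi,
$$
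where $\Xi$ has independent standard normal entries and columns $\xi_1,\dots,\xi_p$. The constant $R$ still refers to the unperturbed table.

**Assumption 2.** We have $\sigma,\lambda\in(0,1]$, $R\ge1$, $\ell\ge1$, $\log p\le n$, and $\|\Psi_\tau(y)\|\ge\lambda/R$.

If the last condition fails, (2) shows that the unperturbed estimate is zero at every pseudocount.

We expose one column at a time, as in the isolation arguments of Beier and Vöcking (2006). Fix a taxon $j$ in a subcomposition $G$. Let $\theta^{(j)}(t)$ be the clipped residual of the perturbed problem with $\beta_j$ fixed at zero. It does not depend on $\xi_j$. With $S_k=\langle z_k^\sigma(t),\theta^{(j)}(t)\rangle$, define
$$
X_+(t)=S_j-\min_{k\in G\setminus\{j\}}S_k-2\lambda,\qquad
X_-(t)=\max_{k\in G\setminus\{j\}}S_k-S_j-2\lambda .
$$
Condition (2) for the restricted problem implies
$$
X_+(t)+X_-(t)\le-2\lambda. \tag{15}
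$$

**Lemma 3.** *For either sign, if $X_\pm(t)>0$, then every solution at $t$ has $\pm\beta_j>0$. If $X_\pm(t)<0$, then no solution has $\pm\beta_j>0$.*

*Proof.* Suppose that $X_+>0$. Starting from a restricted solution, increase $\beta_j$ and decrease $\beta_k$ at the same rate, where $k$ attains the minimum. The directional derivative is at most $-(S_j-S_k)+2\lambda<0$. Thus some feasible point with $\beta_j>0$ is better than every feasible point with $\beta_j=0$. By convexity, all solutions have $\beta_j>0$. The case $X_->0$ is symmetric.

Suppose now that $X_+<0$. If $X_->0$, we are done. Otherwise, the scores in $G$ have range at most $2\lambda$, so the restricted solution solves the full problem and $\theta=\theta^{(j)}$. A solution with $\beta_j>0$ would require $S_j-S_k=2\lambda$ for some $k\in G$, contradicting $X_+<0$. The remaining case is symmetric. ∎

**Lemma 4.** *If $(X,X')$ is jointly Gaussian and $X$ has standard deviation $\varsigma>0$, then*
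$$
\mathbb P(XX'\le0)\le\frac{2}{\varsigma}\big(\mathbb E(X'-X)^2\big)^{1/2}.
$$

*Proof.* Write $X=\varsigma(Y-g)$ and $X'-X=aY+U$, where $Y$ is standard normal and $U$ is independent of $Y$. Then $\mathbb E(X'-X)^2=a^2+\mathbb EU^2$, so the claim is trivial if $|a|\ge\varsigma/2$.

Otherwise, $XX'\le0$ exactly when $Y$ lies between $g$ and $(\varsigma g-U)/(\varsigma+a)$. The normal density satisfies $\phi\le1/2$ and $|x\phi(x)|\le1/4$. Given $U$, the event therefore has probability at most
$$
\frac14\Big|\log\Big(1+\frac a\varsigma\Big)\Big|+\frac{|U|}{2(\varsigma+a)}\le\frac{|a|+|U|}{\varsigma}.
$$
Taking expectations proves the claim. ∎

We also use Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) in the following form. If $(Y_1,\dots,Y_m)$ is Gaussian with $m\ge3$, arbitrary means, and standard deviations at least $\varsigma>0$, then
$$
\mathbb P\big(|\max_iY_i|\le\varepsilon\big)\le K_0\,\varepsilon\sqrt{\log m}\,/\varsigma\qquad(\varepsilon>0), \tag{16}
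$$
where $K_0$ is an absolute constant.

Let $N_j$ be the supremum, over finite increasing sequences of rational pseudocounts in $[e^{-\ell},1]$, of the number of changes in $\operatorname{sign}(\beta_j)\in\{-1,0,1\}$. It counts entries and exits as well as reversals. The proof below shows that, almost surely, these signs do not depend on the choice of solutions.

**Theorem 4.** *Under Assumptions 1 and 2, the following hold with an absolute constant $K$.*

*(i) For every taxon $j$,*
$$
\mathbb EN_j\le\frac{KR^2\ell\sqrt n}{\sigma\lambda^2}.
$$

*(ii) Divide $I$ into $M\ge2\ell$ equal intervals. With probability at least*
$$
1-e^{-n/2}-\frac{KpR^2}{\sigma\lambda^{3/2}}\sqrt{\frac{n\ell\log M}{M}},
$$
*every sign in $\{-1,0,1\}$ that a taxon takes in any solution at any $t\in I$ is also taken by that taxon at a grid point.*

*Proof.* Fix $j$ and condition on $(\xi_k)_{k\ne j}$. Put $R_j=R+2\sigma\max_{k\ne j}\|\xi_k\|$.

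If the restricted problem has a nonzero solution, two of its scores differ by $2\lambda$, so $\|\theta^{(j)}\|\ge2\lambda/R_j$. Otherwise $\theta^{(j)}=\Psi_\tau(y)$, and Assumption 2 applies. In both cases, $X_\pm(t)$ is conditionally Gaussian with standard deviation
$$
\frac{\sigma\|\theta^{(j)}(t)\|}{\sqrt n}\ge\frac{\sigma\lambda}{R_j\sqrt n}. \tag{17}
$$
In particular, almost surely $X_+$ and $X_-$ are nonzero at all rational pseudocounts and all grid points. Lemma 3 determines the sign of $\beta_j$ there.

(i) Write $\Delta=\|\theta^{(j)}(t)-\theta^{(j)}(t')\|$. The conditional mean of $X_\pm(t)-X_\pm(t')$ has absolute value at most $R_j\Delta+|t-t'|$. Its conditional standard deviation is $\sigma\Delta/\sqrt n\le R_j\Delta$.

A change in $\operatorname{sign}(\beta_j)$ requires a sign change of $X_+$ or $X_-$. We apply Lemma 4 to each consecutive pair of pseudocounts, and sum using (6) for the restricted problem. The conditional expected number of changes along any fixed sequence is then at most
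$$
\frac{4R_j\sqrt n}{\sigma\lambda}\Big[2R_j\Big(1+\frac\ell{4\lambda}\Big)+\ell\Big]\le\frac{14R_j^2\,\ell\sqrt n}{\sigma\lambda^2}.
$$
Refining a sequence cannot decrease the number of changes, so monotone convergence gives the same bound for $N_j$.

Finally, $\mathbb E\exp(n\|\xi_k\|^2/4)=2^{n/2}$. Jensen's inequality and $\log p\le n$ give $\mathbb E\max_k\|\xi_k\|^2\le4+2\log2$. Hence $\mathbb ER_j^2\le36R^2$, which proves (i).

(ii) By the same exponential moment, the event $\mathcal E=\{\max_k\|\xi_k\|\le3\}$ has probability at least $1-e^{-n/2}$. On $\mathcal E$, the last bound in (5) gives
$$
|X_\pm(t)-X_\pm(t')|\le\varepsilon:=5R\sqrt{\frac{\ell}{\lambda M}}\qquad\text{whenever }|t-t'|\le\ell/M .
$$
We may assume $\varepsilon<2\lambda$, since otherwise the claim is vacuous for large $K$.

For each $j$, consider four numbers: the maximum and the minimum over the grid of each of $X_+$ and $X_-$. We apply (16) and (17) conditionally, on the event $R_j\le7R$, which contains $\mathcal E$. A union bound shows that, with the stated probability, $\mathcal E$ holds and none of these $4p$ numbers lies in $[-\varepsilon,\varepsilon]$. We work on this event.

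Suppose that a solution at some $t$ has $\beta_j>0$. Then $X_+(t)\ge0$ by Lemma 3. The grid maximum of $X_+$ is at least $-\varepsilon$, and so it exceeds $\varepsilon$. Thus $\beta_j>0$ at a grid point. Negative coefficients are handled in the same way.

Suppose instead that a solution at some $t$ has $\beta_j=0$. Then $X_+(t)\le0$ and $X_-(t)\le0$, so both grid minima are below $-\varepsilon$. The signs on the grid are therefore neither all positive nor all negative. By (15) and $\varepsilon<2\lambda$, adjacent grid points cannot carry opposite nonzero signs. Hence $\beta_j=0$ at some grid point. ∎

**Remark 3.** When $\sigma$ is a small multiple of $(\log np)^{-1/2}$, all the log-normal factors lie in $[0.9,1.1]$ with high probability. Corollary 1 then shows that no polynomial bound of the form (i) holds if only the positive counts are perturbed, or if only the replaced zeros are.

## 6 Conclusions

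In this paper, we studied the constrained Huber–Lasso estimator over a whole interval of pseudocounts. Under Assumption 1, the worst-case number of sign reversals has order $\lambda^{-2}$. Selection can change exponentially often, and its stability cannot be certified in polynomial time unless $\mathrm P=\mathrm{NP}$. After a small perturbation of the entire zero-replaced table, polynomially many refits reveal, with high probability, every sign that each taxon takes.

Our lower bounds use constructed tables and do not contradict the empirical findings of Hua et al. (2026). The guarantee in Theorem 4 concerns the perturbed table, and we do not claim that its exponents are optimal. All results hold $\lambda$ and $\tau$ fixed, so the effect of repeating cross-validation at each pseudocount remains open.
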